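\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}

\title{Privacy, Utility, and Communication in Federated Learning with
Local Differential Privacy: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, G\"unl\"u, and Schaefer stated a theorem that bounds the noise variance,
utility, and transmission rate of federated learning (FL) with local
differential privacy (LDP). The theorem is false as printed, so it cannot be
proved at its printed strength. We give counterexamples and a short,
self-contained proof of a corrected theorem. The noise bound acquires an
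additive constant $2$, which is optimal, and an explicit factor that cannot be
dropped. The utility bound keeps its printed constants and acquires a bias term
that vanishes when all batch losses share a minimizer. The transmission rate is
determined to within half a nat. The main simplification is a differential
inequality that bounds the R\'enyi divergences of the subsampled Gaussian
mechanism in both directions and at all real orders above one, without a series
expansion or a tail estimate.
\end{abstract}

\section{Introduction}

In FL with stochastic gradient descent (FedSGD), a user can obtain LDP by
clipping each gradient and perturbing it with Gaussian noise. The noise lowers
the utility of the model and raises the entropy of the messages, and
\cite[Theorem~1]{KGS} quantifies these effects together. Its proof combines the
binomial expansion behind the moments accountant (MA) \cite{Abadi}, a conversion
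from R\'enyi differential privacy (RDP) \cite{Mironov} that is derived in
\cite{Asoodeh} from the joint range of two $f$-divergences, and the SGD analysis
of \cite{RSS}. We know of no other proof of that theorem. The difficult
ingredient is the RDP of a subsampled Gaussian mechanism, for which closed-form
bounds are given, e.g., in \cite{tCDP,MTZ,Steinke}. The closest to ours is
\cite{MTZ}. It compares the two directions of the divergence by a symmetry
theorem, splits an integral, treats the tail by cases, and loses a factor of
about two. Bounds that lose such a factor cannot give the constant claimed in
\cite{KGS}. The sharp constant is known in a central limit regime \cite{Bu}.

This paper shows that the three bounds of \cite{KGS} need corrections and proves
the corrected bounds directly. We treat the signal-to-noise ratio as a time
variable and differentiate a moment of the likelihood ratio. Minkowski's
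inequality bounds the derivative in terms of the moment itself, and integration
gives the sharp leading constant. The device of combining It\^o's formula with
norm inequalities is familiar from moment bounds for stochastic integrals; we
have not seen it used for this mechanism. Our other steps adapt known arguments.
Conditioning on the rest of the batch is from \cite{MTZ}, the pointwise
conversion to differential privacy is a weakened form of that in
\cite{Balle,CKS}, and the choice of order follows \cite{Asoodeh}. The utility
recursion is that of \cite{RSS}, applied to the distance from a ball. All these
steps are proved below.

\section{System Model}

\subsection{Federated SGD}

There are $K$ users. In round $t$, user $k$ forms a batch $\mathcal J_k^{(t)}$
by keeping each record of its dataset $\mathcal D_k$ independently with
probability $q_k\in(0,1)$. Let $\mathcal L_k(\w,\mathcal J)$ be the average loss
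on a batch $\mathcal J$ at $\w\in\mathbb R^d$. The user computes
\[
\g_k^{(t)}=\nabla\mathcal L_k(\w^{(t)},\mathcal J_k^{(t)}),\qquad
\bar\g_k^{(t)}=\frac{\g_k^{(t)}}{\max\{1,\|\g_k^{(t)}\|/C\}},\qquad
\tilde\g_k^{(t)}=\bar\g_k^{(t)}+\mathbf Z_k^{(t)},
\]
with independent $\mathbf Z_k^{(t)}\sim\mathcal N(\mathbf 0,C^2\sigma_k^2\mathbf I_d)$,
and sends $\tilde\g_k^{(t)}$. The server sets
\[
\w^{(t+1)}=\Pi_{\mathcal W}\Bigl(\w^{(t)}-\eta_t\sum_k\pi_k\tilde\g_k^{(t)}\Bigr),
\qquad \pi_k=\frac{q_k|\mathcal D_k|}{\sum_jq_j|\mathcal D_j|},
\]
where $\Pi_{\mathcal W}$ is the projection onto a closed convex set
$\mathcal W\ni\w^{(1)}$. We write $\sigma^2=\sum_k\pi_k^2\sigma_k^2$. The average
loss on all data is $\mathcal L$, and $\w^*$ is its minimizer over $\mathbb R^d$.

Three conventions make the model of \cite{KGS} precise.
\begin{itemize}
\item The constant $G\ge C$ bounds all batch gradients on $\mathcal W$. The
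choice $\mathcal W=\mathbb R^d$ gives the update of \cite{KGS}, but a strongly
convex loss then has $G=\infty$ \cite{Nguyen}, and the utility claim is empty.
We therefore allow a projection, as in \cite{RSS}.
\item The weights $\pi_k$ are public constants. The update in \cite{KGS} is
written with realized batch sizes, but its formula for $\sigma^2$ is the one
above, which presupposes their means. Our utility proof also covers realized
sizes, with $\sigma^2=\E\sum_k\pi_k^2\sigma_k^2$.
\item The empty batch is assigned a fixed public loss
$\mathcal L_k(\cdot,\emptyset)$. Hypotheses on batch losses include this one.
\end{itemize}

\subsection{Local differential privacy}

Two datasets are neighbors if one arises from the other by adding a record. User
$k$ has $(\epsilon_k,\delta_k)$-LDP after $T$ rounds if the laws $P,Q$ of its $T$
messages under any two neighbors, taken in either order, satisfy
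$P(\mathcal S)\le e^{\epsilon_k}Q(\mathcal S)+\delta_k$ for all events
$\mathcal S$. Logarithms are natural. For $\epsilon_k>0$ and $0<\delta_k<1$, put
\[
L_k=\log\frac1{\delta_k},\qquad a_k=\frac{2L_k}{\epsilon_k},\qquad
\Lambda_k=1+\log a_k,\qquad
B_k=\frac{2}{\epsilon_k^2}\Bigl(L_k+\frac{\epsilon_k}2-\Lambda_k\Bigr).
\]
Thus $B_k$ is the square bracket in the noise bound of \cite{KGS}.

\section{Trade-offs between Privacy, Utility, and Transmission Rate}

We first state the corrected theorem. We then compare it with the printed one
and show that the corrections are needed.

\subsection{Theoretical Analysis}

The utility is $\mathcal U(T)=1/\E[\mathcal L(\w^{(T)})-\mathcal L(\w^*)]$, with
the loss evaluated on all data as in the proof in \cite{KGS}. The transmission
rate is the differential entropy $R_{\mathrm{tr},k}=h(\tilde\g_k^{(t)})$. Define
\begin{align}
B_k^*&=\frac{a_k(a_k+1)}{2(L_k+\Lambda_k)}
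=B_k+\frac{2\Lambda_k(\Lambda_k-\epsilon_k/2)}{\epsilon_k^2(L_k+\Lambda_k)},
\label{eq:Bstar}\\
\kappa_k&=\exp\Bigl(a_kq_k\bigl(e^{8/\sigma_k^2}-1\bigr)e^{2a_k/\sigma_k^2}\Bigr).
\label{eq:kappa}
\end{align}
For fixed $\epsilon_k$, we have $B_k^*-B_k=\mathcal O(\log^2L_k/L_k)$ as
$\delta_k\to0$. This is the order of the unspecified remainder in \cite{KGS}.

\begin{theorem}\label{thm:main}
\emph{(Privacy.)} Let $L_k+\Lambda_k>0$, i.e., $\epsilon_k<2eL_k/\delta_k$. User
$k$ has $(\epsilon_k,\delta_k)$-LDP after $T$ rounds if
$\kappa_kq_k^2TB_k^*(e^{4/\sigma_k^2}-1)\le1$, and in particular if
\begin{equation}\label{eq:noise}
\sigma_k^2\ge4\kappa_kq_k^2TB_k^*+2 .
\end{equation}
\emph{(Utility.)} Let $\mathcal L$ be $\mu$-smooth, let every batch loss be
$\lambda$-strongly convex on $\mathcal W$, and let $\w^*\in\mathcal W$. Put
$b=\max_{k,\mathcal J}\norm{\nabla\mathcal L_k(\w^*,\mathcal J)}$. For
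$\eta_t=G/(C\lambda t)$ and every $T\ge1$,
\begin{equation}\label{eq:utility}
\frac1{\mathcal U(T)}\le\frac{\mu G^2}{\lambda^2T}\max\{2,1+d\sigma^2\}
+\frac{\mu b^2}{\lambda^2}.
\end{equation}
\emph{(Transmission rate.)} In every round,
\begin{equation}\label{eq:rate}
\frac d2\log(2\pi eC^2\sigma_k^2)\le R_{\mathrm{tr},k}
\le\frac d2\log\Bigl(2\pi eC^2\Bigl(\sigma_k^2+\frac1d\Bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
The likelihood ratio of one round is a value of the martingale
$1-q_k+q_ke^{W_s-s/2}$, where $W$ is a Brownian motion and $s\le4/\sigma_k^2$. A
differential inequality in $s$ bounds its moments, and these bounds multiply
over the rounds. For the utility, every clipped gradient pulls the iterate
toward the ball of radius $b/\lambda$ around $\w^*$. The rate bound is the
maximum entropy property of the Gaussian law. The complete proof is in
Appendix~\ref{app:proof}.
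\end{proof}

The factor $\kappa_k$ decreases with $\sigma_k$, so \eqref{eq:noise} holds for
all $\sigma_k$ above a threshold. It is close to one in the following two ranges.
\begin{itemize}
\item If $\sigma_k^2\ge16\max\{a_k,1\}$, then
$\log\kappa_k\le q_k(e^{1/2}-1)e^{1/8}\le q_k$. Hence $\kappa_k\le1/(1-q_k)$,
which is the factor printed in \cite{KGS}.
\item If $\sigma_k\ge1$ and $a_k\le\frac\theta2\sigma_k^2\log(1/q_k)$ with
$\theta<1$, then $\log\kappa_k=\mathcal O(q_k^{1-\theta}\log(1/q_k))$ with an
absolute constant. The case $\theta=1/2$ covers
$a_k\le\frac14\sigma_k^2\log\frac1{q_k\sigma_k}$. This is the main side condition
of \cite{KGS}, tightened by the factor $4$ that sensitivity $2C$ calls for.
\end{itemize}
For $a_k\ge\frac12\sigma_k^2\log(1/q_k)$ the theorem remains valid, but
$\kappa_k$ is large. We do not claim that $\kappa_k$ is optimal. The two sides of
\eqref{eq:rate} differ by at most $1/(2\sigma_k^2)$ nats, hence by at most half a
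nat when $\sigma_k\ge1$.

\subsection{Comparisons with the Printed Bounds}

Table~\ref{tab} lists the claims of \cite[Theorem~1]{KGS}. The privacy claim is
made under the side conditions
\begin{equation}\label{eq:side}
a_k<\min\Bigl\{\frac1{\delta_k},\ \sigma_k^2\log\frac1{q_k\sigma_k}\Bigr\},
\qquad q_k\sigma_k<\frac1{16},\qquad\sigma_k\ge1 .
\end{equation}
For fixed $q_k$ and $\epsilon_k$, these conditions keep $\delta_k$ away from
zero, so the $\mathcal O$-term has content only if it is uniform in some way. We
read it as tending to zero with $\delta_k$ whenever $\epsilon_k$ is fixed and
$q_k^2T$ is bounded.

\begin{table}[ht]
\centering
\caption{The printed claims and what Theorem~\ref{thm:main} recovers.}\label{tab}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|l|p{5.6cm}|}
\hline
Metric & Claim in \cite{KGS} & Recovered\\
\hline\hline
Privacy &
$\sigma_k^2\ge\frac{4q_k^2T}{1-q_k}B_k+\mathcal O\bigl(\frac{\log^2L_k}{L_k}\bigr)$ suffices &
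with remainder $\frac{4q_k^2T}{1-q_k}(B_k^*-B_k)+2$, if $\sigma_k^2\ge16\max\{a_k,1\}$\\
\hline
Utility &
$\mathcal U(T)\ge\frac{\lambda^2T}{\mu G^2}\min\bigl\{\frac12,\frac1{1+d\sigma^2}\bigr\}$ &
as printed, if $b=0$\\
\hline
Rate &
$R_{\mathrm{tr},k}\le d\log(2\pi eC^2\sigma_k/\sqrt d)$ &
as printed, if $2\pi eC^2\ge d+\sigma_k^{-2}$\\
\hline
\end{tabular}
\end{table}

The printed rate bound equals the \emph{lower} bound in \eqref{eq:rate} plus
$\frac d2\log(2\pi eC^2/d)$. It therefore fails for every dataset once
$d>2\pi eC^2$, which includes the values $d=10^4$ and $C=1$ used in \cite{KGS}.
Its derivation uses $h(X+Z)\le h(X)+h(Z)$, which is not valid for differential
entropy. The other two claims are addressed next; the proof is in
Appendix~\ref{app:counter}.

\begin{proposition}\label{prop}
We omit the user index in (i) and (ii).
\begin{enumerate}
\item[(i)] Let $0<c<2$ and $\epsilon>0$. For every sufficiently small $\delta$,
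there is an instance without $(\epsilon,\delta)$-LDP that satisfies
\eqref{eq:side}, $q^2T\le1$, and
$\sigma^2\ge\frac{4\kappa q^2T}{1-q}\max\{B,B^*\}+c$.
\item[(ii)] For every $c>0$, there are $\epsilon,\delta$ and an instance without
$(\epsilon,\delta)$-LDP that satisfies \eqref{eq:side} and
$\sigma^2\ge\frac{4q^2T}{1-q}\max\{B,B^*\}+c$.
\item[(iii)] There is an instance that satisfies the utility hypotheses of
Theorem~\ref{thm:main}, with fixed noise variances, such that
$\mathcal U(T)\to2$ as $T\to\infty$.
\end{enumerate}
\end{proposition}

Part (i) refutes the printed noise bound and shows that the constant $2$ in
\eqref{eq:noise} is optimal. The constant is lost in \cite{KGS} when
$e^{4/\sigma_k^2}-1$ is replaced by $4/\sigma_k^2$. By (ii), $\kappa_k$ cannot be
replaced by $1/(1-q_k)$ throughout the range \eqref{eq:side}, whatever absolute
constant is added. By (iii), the printed utility bound, which grows linearly in
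$T$, fails without an assumption such as $b=0$. The proof in \cite{KGS} does
treat $\w^*$ as a minimizer of every batch loss, so $b=0$ may have been intended.
That clipping biases SGD is well known \cite{Chen,Koloskova}.

As an illustration, take $\epsilon_k=0.3$, $\delta_k=10^{-4}$, $q_k=10^{-3}$, and
$T=7\times10^4$ from \cite{KGS}. The main term of the printed noise bound is
$26.4$, and it becomes $37.5$ when $B_k^*$ replaces $B_k$. Condition
\eqref{eq:noise} certifies $\sigma_k^2=47$, where $\kappa_k\approx1.17$. The main
term of the MA bound tabulated in \cite{KGS} is $58.3$.

\section{Conclusion}

The trade-off theorem of \cite{KGS} was shown to fail as printed, and a corrected
version was proved with explicit constants. One differential inequality replaced
the series and tail estimates for the subsampled Gaussian mechanism, and one
pointwise inequality replaced the joint range argument. Determining the best
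factor in place of $\kappa_k$ is left for future work.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Privacy.}
Fix user $k$ and omit its index, so that $\sigma$ stands for $\sigma_k$ in this
part. Put $u=4/\sigma^2$. For a standard Brownian motion $W$, let
\[
r_s=e^{W_s-s/2},\qquad M_s=1-q+qr_s .
\]
Completing the square in the Gaussian density gives, for real $j$ and $F\ge0$,
\begin{equation}\label{eq:shift}
\E[r_s^jF(r_s)]=e^{j(j-1)s/2}\,\E[F(e^{js}r_s)] .
\end{equation}

\begin{lemma}\label{lem}
For $\beta\in\{a+1,-a\}$ and $0\le s\le u$, we have
$\log\E[M_s^\beta]\le\frac12a(a+1)\kappa q^2(e^u-1)$.
\end{lemma}

\begin{proof}
Let $A(s)=\E[M_s^\beta]$. Then $A(0)=1$, and $A(s)\ge1$ by Jensen's inequality.
We have $dM_s=qr_s\,dW_s$. Since $M_s\ge1-q$ and all moments of $r_s$ are bounded
on $[0,u]$, the stochastic integral in It\^o's formula for $M_s^\beta$ has mean
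zero. Dropping the subscript $s$, we obtain
\begin{equation}\label{eq:ito}
A'(s)=\tfrac12\beta(\beta-1)q^2\,\E[r^2M^{\beta-2}].
\end{equation}
For both values of $\beta$, we have $\beta(\beta-1)=a(a+1)$. The lemma therefore
follows by integrating $A'/A$ once we show that
\[
\E[r^2M^{\beta-2}]\le\kappa e^sA(s).
\]

Let $\beta>2$. By \eqref{eq:shift}, $\norm r_\beta=e^{as/2}$, where
$\norm\cdot_\beta$ is the $L^\beta$ norm. Using \eqref{eq:shift} again, followed
by the inequalities of Jensen and Minkowski, we have
\[
\E[r^2M^{\beta-2}]=e^s\,\E\bigl[(M+q(e^{2s}-1)r)^{\beta-2}\bigr]
\le e^s\bigl(\norm M_\beta+q(e^{2s}-1)e^{as/2}\bigr)^{\beta-2}.
\]
As $\norm M_\beta\ge1$ and $\beta-2<a$, the right side is at most
$e^s\norm M_\beta^\beta\exp\bigl(aq(e^{2s}-1)e^{as/2}\bigr)\le\kappa e^sA(s)$.

For the other values of $\beta$, we use the arithmetic--geometric mean inequality
$M\ge r^q$ and the fact that $j(j-1)/2\le1$ for $j\in[0,2]$. If $1<\beta\le2$,
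then
\[
\E[r^2M^{\beta-2}]\le\E[r^{2-q(2-\beta)}]\le e^s\le e^sA(s).
\]
If $\beta<0$, then \eqref{eq:shift} with $j=2-2q$ gives
\[
\E[r^2M^{\beta-2}]\le\E[r^jM^\beta]\le e^s\,\E[(1-q+qe^{js}r)^\beta]\le e^sA(s).
\qedhere
\]
\end{proof}

Let $P$ and $Q$ be the laws of the transcript for the datasets
$\mathcal D\cup\{x\}$ and $\mathcal D$, respectively. We enlarge the transcript
to contain the other users' messages and the sets
$\mathcal J^{(t)}\setminus\{x\}$; privacy of the larger transcript implies that
of the smaller one. Given the past, these additions have the same law under $P$
and $Q$. Given the past and these additions, the user's message has law $N_0$
under $Q$ and $(1-q)N_0+qN_1$ under $P$. Here
$N_i=\mathcal N(\mathbf m_i,C^2\sigma^2\mathbf I_d)$, and the means are clipped
gradients.

Under $Q$, the conditional likelihood ratio of this round is thus distributed as
$M_s$ with $s=\norm{\mathbf m_1-\mathbf m_0}^2/(C\sigma)^2\le u$. The ratio
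$X=dP/dQ$ is the product of $T$ such factors. Conditioning successively and using
Lemma~\ref{lem}, \eqref{eq:Bstar}, and the hypothesis, we obtain
\[
\log\E_Q[X^\beta]\le\tfrac12a(a+1)\kappa q^2T(e^u-1)\le L+\Lambda,
\qquad\beta\in\{a+1,-a\}.
\]
For every real $y$, we have $(1-e^{-y})_+\le y_+\le e^{ay}/(ea)$. Since
$ea=e^\Lambda$ and $a\epsilon=2L$, every event $\mathcal S$ satisfies
\begin{align*}
P(\mathcal S)-e^\epsilon Q(\mathcal S)&\le\E_P(1-e^\epsilon/X)_+
\le e^{-2L-\Lambda}\,\E_Q[X^{a+1}]\le e^{-L}=\delta,\\
Q(\mathcal S)-e^\epsilon P(\mathcal S)&\le\E_Q(1-e^\epsilon X)_+
\le e^{-2L-\Lambda}\,\E_Q[X^{-a}]\le e^{-L}=\delta .
\end{align*}
Finally, \eqref{eq:noise} implies the hypothesis because
\[
\frac1{e^u-1}=\frac12\coth\frac u2-\frac12\ge\frac1u-\frac12=\frac{\sigma^2-2}4 .
\]

\paragraph{Utility.}
Let $\mathbf p_t$ be the point nearest to $\w^{(t)}$ in the closed ball of radius
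$b/\lambda$ around $\w^*$, and let $\bv_t=\w^{(t)}-\mathbf p_t$. The point
$\mathbf p_t$ lies on the segment $[\w^*,\w^{(t)}]$, hence in $\mathcal W$. If
$\bv_t\neq\mathbf 0$, then $\Delta=\w^{(t)}-\w^*$ has the direction of $\bv_t$
and length $\norm{\bv_t}+b/\lambda$. By strong convexity, every batch gradient
$\g$ at $\w^{(t)}$ then satisfies
\[
\langle\g,\Delta\rangle\ge\lambda\norm\Delta^2-b\norm\Delta
=\lambda\norm\Delta\norm{\bv_t}.
\]
So $\langle\g,\bv_t\rangle\ge\lambda\norm{\bv_t}^2$ in all cases. This gives
$\norm{\bv_t}\le G/\lambda$. Since clipping scales $\g$ by at least $C/G$, it
also gives $\eta_t\langle\bar\g_k^{(t)},\bv_t\rangle\ge\norm{\bv_t}^2/t$.

The projection is nonexpansive and fixes $\mathbf p_t$, so
\[
\norm{\bv_{t+1}}\le\|\w^{(t+1)}-\mathbf p_t\|
\le\Bigl\|\bv_t-\eta_t\sum_k\pi_k\tilde\g_k^{(t)}\Bigr\| .
\]
The noise is centered and independent of the other terms, and
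$\E\|\sum_k\pi_k\tilde\g_k^{(t)}\|^2\le C^2(1+d\sigma^2)$. With
$\phi_t=\E\norm{\bv_t}^2$ and $V=(G/\lambda)^2\max\{2,1+d\sigma^2\}$, squaring
yields
\[
\phi_{t+1}\le(1-2/t)\phi_t+V/t^2 .
\]
The bound $\phi_t\le V/t$ holds for $t\le2$ because $\norm{\bv_t}\le G/\lambda$.
If it holds for some $t\ge2$, then $\phi_{t+1}\le V(t-1)/t^2\le V/(t+1)$, so it
holds for all $t$. Smoothness gives
\[
\mathcal L(\w^{(T)})-\mathcal L(\w^*)\le\frac\mu2\Bigl(\norm{\bv_T}+\frac b\lambda\Bigr)^2
\le\mu\norm{\bv_T}^2+\frac{\mu b^2}{\lambda^2},
\]
and \eqref{eq:utility} follows by taking expectations.

\paragraph{Transmission rate.}
Conditioning does not increase entropy, so
$h(\tilde\g_k^{(t)})\ge h(\tilde\g_k^{(t)}\mid\bar\g_k^{(t)})=h(\mathbf Z_k^{(t)})$,
which is the lower bound. Moreover, $\E\|\tilde\g_k^{(t)}\|^2\le d\tau$ with
$\tau=C^2(\sigma_k^2+1/d)$. If $\varphi$ is the density of
$\mathcal N(\mathbf 0,\tau\mathbf I_d)$, nonnegativity of relative entropy gives
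$h(\tilde\g_k^{(t)})\le-\E\log\varphi(\tilde\g_k^{(t)})\le\frac d2\log(2\pi e\tau)$.
\qed

\section{Proof of Proposition~\ref{prop}}\label{app:counter}

For (i) and (ii), take $K=d=C=1$, and let a record $x$ have loss $xw$. One
dataset has $n$ records of value $-1$, and its neighbor also has a record of
value $2n+1$. The clipped gradient of a nonempty batch is $+1$ if the batch
contains the extra record and $-1$ otherwise. As $n\to\infty$, empty batches
become negligible. The laws of the messages then converge in total variation to
$Q=Q_0^{\otimes T}$ and $P=P_0^{\otimes T}$, where
\[
Q_0=\mathcal N(-1,\sigma^2),\qquad P_0=(1-q)Q_0+q\,\mathcal N(1,\sigma^2).
\]
It suffices to find an event with $P(\mathcal S)-e^\epsilon Q(\mathcal S)>\delta$.
We keep the notation of Appendix~\ref{app:proof}. Under $Q_0$, the ratio
$dP_0/dQ_0$ is distributed as $M_u$.

\paragraph{Part (i).}
We use the central limit regime of \cite{Bu}. For large $\sigma$,
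\[
\tfrac14(\sigma^2-c)(e^u-1)\ge(1-c/\sigma^2)(1+2/\sigma^2)>1 .
\]
Fix such a $\sigma\ge1$, a number $\gamma$ strictly between $1$ and the left
side, and $\zeta>0$ with $(1+\zeta/\epsilon)^2<\gamma$. For small $\delta$, we
have $B^*\ge B$ and $a<1/\delta$. Put $\nu^2=\gamma/B^*$, which tends to zero
with $\delta$. With $\delta$ fixed and small, let $q\to0$ and $T\to\infty$ so
that $q^2T(e^u-1)\to\nu^2$. Then $\kappa\to1$ and
$4q^2TB^*\to4\gamma/(e^u-1)<\sigma^2-c$, so all the stated conditions eventually
hold.

Let $S$ be the sum of $dP_0/dQ_0-1$ over the $T$ messages. Each summand has mean
$0$ under $Q$ and mean $q^2(e^u-1)$ under $P$. Under both laws, its variance is
$(1+o(1))q^2(e^u-1)$ and its third absolute moment is $\mathcal O(q^3)$. By
Lyapunov's central limit theorem, $S$ converges in law to $\mathcal N(0,\nu^2)$
under $Q$ and to $\mathcal N(\nu^2,\nu^2)$ under $P$. The ratio of the limiting
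densities at $y$ is $e^{y-\nu^2/2}$. For
$\mathcal S=\{S>\epsilon+\zeta+\nu^2/2\}$, it follows that
\[
\lim\bigl(P(\mathcal S)-e^\epsilon Q(\mathcal S)\bigr)
\ge(1-e^{-\zeta})\Pr\bigl[\mathcal N(0,1)>(\epsilon+\zeta)/\nu\bigr].
\]
As $\delta\to0$, we have $B^*\sim2L/\epsilon^2$, so the logarithm of the right
side is $-(1+o(1))(1+\zeta/\epsilon)^2L/\gamma$. This exceeds $-L$ for small
$\delta$.

\paragraph{Part (ii).}
Fix $\sigma^2\ge\max\{1,4c\}$ and then a sufficiently small $q$. Choose
$\epsilon$ and $\delta$ through
\[
a=0.9\,\sigma^2\log(1/q),\qquad\gamma=\tfrac32q^2ua,\qquad
\epsilon=\gamma T,\qquad L=a\epsilon/2,
\]
and let $T\to\infty$. Both $4q^2TB$ and $4q^2TB^*$ tend to
$\frac23\sigma^2(1+1/a)$, so the stated conditions eventually hold.

Let $\mathcal S=\{\log(dP/dQ)\ge1.01\epsilon\}$. Under $P$, the variable
$\log(dP/dQ)$ is a sum of $T$ i.i.d.\ terms with finite moment generating
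function $j\mapsto\E[M_u^{j+1}]$. Cram\'er's theorem \cite[Section~2.2]{DZ}
states in this case that
\[
P(\mathcal S)=e^{-TI+o(T)},\qquad I=\sup_{j\ge0}f(j),\qquad
f(j)=1.01\gamma j-\log\E[M_u^{j+1}].
\]
We bound $f$ on three intervals, with $o(\cdot)$ referring to $q\to0$.
\begin{itemize}
\item For $j\le2$, we have $f(j)\le2.02\gamma=o(a\gamma)$.
\item For $2\le j\le0.6a$, \eqref{eq:shift} and Jensen's inequality give
$\E[r^2M^{j-1}]\ge\E[M^{j-1}]\ge1$. By \eqref{eq:ito},
$\E[M_u^{j+1}]\ge1+q^2uj^2/2=1+a\gamma y^2/3$, where $y=j/a$. Since
$a\gamma\to0$, we obtain
$f(j)\le a\gamma(1.01y-y^2/3+o(1))\le(0.486+o(1))a\gamma$.
\item For $j\ge0.6a$, the bound $M_u\ge qr_u$ gives
$\log\E[M_u^{j+1}]\ge(j+1)(uj/2-\log(1/q))\ge0.08j\log(1/q)$, so $f(j)\le0$.
\end{itemize}
Hence $TI\le0.49\,Ta\gamma=0.98L$. For large $T$, we conclude that
$P(\mathcal S)-e^\epsilon Q(\mathcal S)\ge(1-e^{-0.01\epsilon})P(\mathcal S)>e^{-L}$.

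\paragraph{Part (iii).}
This is a variant of an example in \cite{Chen}. Take $d=C=1$,
$\mathcal W=[-1,1]$, and three users with equal dataset sizes and sampling
probabilities. Let every batch loss of user $k$ be $\frac12(w-x_k)^2$, where
$(x_1,x_2,x_3)=(-2,-2,4)$. Then $\lambda=\mu=1$, $G=5$, $w^*=0$, and
$\mathcal L(w)-\mathcal L(w^*)=w^2/2$.

Throughout $\mathcal W$, the clipped gradients are $1,1,-1$, with average $1/3$.
The variable $z_t=w^{(t)}+1$ lies in $[0,2]$, so $z_t\ge z_t^2/2$. With
$\eta_t=5/t$, nonexpansiveness of the projection gives
\[
\E[z_{t+1}^2]\le\Bigl(1-\frac5{3t}\Bigr)\E[z_t^2]+\frac{25(1/9+\sigma^2)}{t^2}.
\]
The induction of Appendix~\ref{app:proof} shows that
$\E[z_t^2]=\mathcal O(1/t)$. Thus $w^{(T)}\to-1$ in mean square, and
$\mathcal U(T)\to2$. The iterates do not depend on the sampling probability, so
for $\sigma_k^2>2$ it can be chosen small enough to meet \eqref{eq:noise} at
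each $T$. \qed

\end{document}
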